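# AEA: Competing with Guidance Rules That Keep Their Own Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference query corrects the current estimate and also refreshes the cache that guides later estimates. The guarantee for Shared Residual Audited Optimization (SRAO) scores every guidance–acquisition rule with the learner's cache, so a rule benefits from queries it never paid for. We ask what it costs to match the best rule when each rule must maintain its own cache. The two goals conflict: no learner has sublinear regret in both senses, and SRAO can lose linearly against a separately run rule. Nevertheless, the second goal has a cost independent of the horizon. For $K$ rules with query floor $\varepsilon\le1/8$, nonexpansive cache maps and references fixed in advance in a set of squared diameter $V$, the minimax excess of estimation error plus query cost over long horizons is

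$$\Theta\!\left(V\varepsilon^{-5}\log K\right).$$

Audited Episode Averaging (AEA) attains this rate in every dimension, with arbitrary prices and query probabilities revealed online. The lower bound holds in the plane, even for learners that ignore the floor. With discontinuous cache maps, every learner's worst-case regret grows polynomially in the horizon.

## 1 Introduction

An expensive vector can be estimated without bias from a cheap prediction and an occasional observation (Horvitz & Thompson, 1952; Robins et al., 1994). SRAO (Anonymous, 2026) learns to combine rules that each specify a prediction and a query probability. Its excess error plus cost is $O(V\varepsilon^{-3}\log K)$ at every horizon. In its distillation application, the guidance is the most recently acquired gradient.

Such guidance depends on past acquisition. SRAO's comparator is evaluated on the learner's history, a restriction that its authors state explicitly. A rule that seldom queries is therefore scored with whatever fresh gradients the learner bought. A rule that queries often receives no credit for keeping its cache fresh. *Can the gain from combining rules still pay for learning when each rule is judged with the cache it would have had on its own?*

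We introduce Audited Episode Averaging (AEA), which rests on one observation: **a query changes later guidance by at most the residual it reveals**. When two rules disagree about a query, this residual bounds the later consequences. The same residual determines how much error is removed by averaging the rules. Counterfactual losses can thus be estimated with variance proportional to the gain from averaging.

The technical difficulty is that averaging helps only where the rules' caches overlap, and this overlap can have probability $\varepsilon$. Meanwhile, one missed query can cost $V/\varepsilon^2$ in later rounds. Squaring the effect and dividing by a gain of $\varepsilon V$ suggests the rate $V/\varepsilon^5$. We prove matching upper and lower bounds at this rate. All results are theoretical.

## 2 Related Work

The closest work is SRAO. We use its conditional average and its one-round variance inequality, and we reprove the latter for completeness. Paying for learning with a negative variance term also appears in van der Hoeven et al. (2022). Active inference adapts predictions and query probabilities (Zrnic & Candès, 2024), including by no-regret methods (Sfyraki & Wang, 2026).

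Our criterion is a policy regret (Merhav et al., 2002; Arora et al., 2012). Arora et al. (2018) showed that policy regret and external regret can be incompatible. Proposition 4.3 shows that a cache is enough to cause this. General policy-regret bounds grow with the horizon, as $\sqrt T$ for mixing Markov decision processes (Even-Dar et al., 2009) and as $\log T$ for strongly convex losses with memory (Anava et al., 2015). Kolobov et al. (2020) obtain $O(T^{2/3})$ for learning cache refresh rates under a different cost model. We know of no earlier horizon-independent guarantee against separately run cached estimators.

The construction uses four further established ideas: regeneration by splitting (Nummelin, 1978), representing a mixture of policies by a Markov policy (Derman & Strauch, 1966), performance-difference telescoping (Kakade & Langford, 2002), and weighting observations by their mixture probability (Veach & Guibas, 1995).

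## 3 AEA: Averaging Rules with Separate Caches

### 3.1 Guidance and memory

Let $\mathcal C$ be a convex subset of a Euclidean space with squared diameter at most $V>0$, and let $G_0\in\mathcal C$ be known. The environment fixes references $G_t\in\mathcal C$ and prices $\kappa_t\ge0$ in advance. For each of $K\ge2$ rules, it also fixes probabilities $p_{t,a}\in[\varepsilon,1]$ and nonexpansive (1-Lipschitz) maps $\psi_{t,a}:\mathcal C\to\mathcal C$.

At round $t$, the learner sees $\kappa_t$ and all $(p_{t,a},\psi_{t,a})$. It chooses a prediction $P_t$ and a probability $p_t\in(0,1]$, draws $A_t\sim\mathrm{Bernoulli}(p_t)$, and sees $G_t$ only if $A_t=1$. Its unbiased estimate is $P_t+A_t(G_t-P_t)/p_t$. As in SRAO, the loss is mean squared error plus expected price:

$$w(p_t)\|G_t-P_t\|^2+\kappa_tp_t,\qquad w(p)=p^{-1}-1. \tag{1}$$

Rule $a$, run separately, starts with memory $Z_0=G_0$. At round $t$ it predicts $\psi_{t,a}(Z_{t-1})$ and queries with probability $p_{t,a}$. Its new memory $Z_t$ is $G_t$ after a query, and its prediction otherwise. Identity maps give cached guidance, and constant maps give external guidance. When $0\in\mathcal C$, the model includes all eight rules of SRAO's distillation library.

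Let $L_{T,a}$ be the expected total loss of this run. The *policy regret* is

$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big[w(p_t)\|G_t-P_t\|^2+\kappa_tp_t\big]-\min_aL_{T,a}.$$

The *on-history regret* is defined in the same way, except that each rule's memory is refreshed at the learner's queries.

### 3.2 Episodes and execution

Put

$$\alpha=\varepsilon/2,\qquad\gamma=1-\alpha,\qquad\Lambda=2400V/\varepsilon^5,\qquad\eta=1/(4096\Lambda).$$

Whenever $\kappa_t>2V/\varepsilon^2$, AEA first replaces every $p_{t,a}$ by $\varepsilon$. This makes no rule worse (Lemma A.1). All definitions below use the modified probabilities.

AEA queries when a fresh uniform variable $U_t$ satisfies $U_t\le p_t$. A round with $U_t\le\alpha$ is an *audit* and ends an *episode*. Every rule driven by the same $U_t$ would query at an audit, so all memories agree when an episode starts.

Within an episode, number the rounds $1,\dots,\tau$ and write $G_0$ for the initial memory. Then $\Pr(\tau=n)=\alpha\gamma^{n-1}$. For $0\le s<t$, define

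$$x_{t,a}=\frac{p_{t,a}-\alpha}{\gamma},\qquad S_a(s,t)=\prod_{s<u<t}(1-x_{u,a}),\qquad\mu_a(s,t)=x_{s,a}S_a(s,t),$$

with $x_{0,a}=1$. Given $\tau\ge t$, rule $a$ last queried at $s$ with probability $\mu_a(s,t)$. Its prediction, residual and error are then

$$P_a(s,t)=\psi_{t,a}\circ\dots\circ\psi_{s+1,a}(G_s),\qquad d_a(s,t)=G_t-P_a(s,t),\qquad h_a(s,t)=w(p_{t,a})\|d_a(s,t)\|^2.$$

AEA holds positive weights $r$ fixed during the episode. Write $\mu=\sum_ar_a\mu_a$. A fair coin selects one of two modes for the whole episode.

**Averaging mode.** If the learner last queried at $s$, it forms $\rho_a=r_a\mu_a(s,t)/\mu(s,t)$ and applies SRAO's conditional average with these weights:

$$p_t=\pi(s,t):=\sum_a\rho_ap_{t,a},\qquad P_t=\frac{\sum_a\rho_a(1-p_{t,a})P_a(s,t)}{1-\pi(s,t)}. \tag{2}$$

The prediction is irrelevant when $\pi(s,t)=1$.

**Saving mode.** Draw $a,b$ independently from $r$, and draw $\theta$ uniformly from $[0,16\Lambda]$. Let

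$$D_{ab}(t)=\sum_{u=1}^t\kappa_u|p_{u,a}-p_{u,b}|.$$

The active rule $i$ is $a$ while $D_{ab}(t)\le\theta$. Afterwards it is whichever of $a,b$ has the smaller current query probability, with ties going to $a$.

Keep two memories $Z^a,Z^b$, initially $G_0$. Each round, compute $P^j=\psi_{t,j}(Z^j)$ for $j=a,b$ and play $(P^i,p_{t,i})$. Then update

$$(Z^a,Z^b)\leftarrow\begin{cases}(G_t,G_t),&U_t\le p_{t,i},\\(P^i,P^i),&p_{t,i}<U_t\le\max\{p_{t,a},p_{t,b}\},\\(P^a,P^b),&\text{otherwise.}\end{cases} \tag{3}$$

In the middle case, the active prediction stands in for a reference that only the other rule would have bought.

### 3.3 Learning from consecutive queries

For a pair $a,b$, let $x_t^+$ and $x_t^-$ be the larger and smaller of $x_{t,a},x_{t,b}$. Define

$$\mu_{ab}(s,t)=x_s^+\prod_{s<u<t}(1-x_u^+).$$

This is the law of the last time that either rule queried. For $s<t\le n$, put $\phi_{ab}=f_{ab}-f_{ba}$, where

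$$f_{ab}(s,t,n)=\begin{cases}(x_{t,b}-x_{t,a})_+\,S_a(t,n)\,[h_a(s,n)-h_a(t,n)],&t<n,\\h_a(s,n),&t=n.\end{cases}$$

In averaging mode, let $\mathcal P$ be the set of pairs $(s,t)$ of consecutive query times, counting $0$ and $\tau$. Set $o(s,t,n)=\sum_ar_a\mu_a(s,t)x_{t,a}$ for $t<n$, and $o(s,n,n)=\mu(s,n)$. The estimated differences in error and price are

$$\widehat E_{ab}=\frac1\alpha\sum_{(s,t)\in\mathcal P}\frac{\mu_{ab}(s,t)\phi_{ab}(s,t,\tau)}{o(s,t,\tau)},\qquad\widehat M_{ab}=(1+\gamma)\sum_{t=1}^\tau\gamma^{\tau-t}\kappa_t(p_{t,a}-p_{t,b}). \tag{4}$$

Each error term involves only $G_s$, $G_t$ and $G_\tau$, all of which were acquired.

**Algorithm 1** AEA

1. Start with uniform weights $r$.
2. Run one episode in a uniformly chosen mode.
3. In averaging mode, set $\widehat\ell_a=2\sum_br_b(\widehat E_{ab}+\widehat M_{ab})$. In saving mode, set $\widehat\ell_a=0$.
4. Multiply each $r_a$ by $\exp(-\eta\widehat\ell_a)$, normalize, and return to step 2.

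## 4 Theory and Mechanisms

### 4.1 Learning guarantee

**Theorem 4.1** (Horizon-independent policy regret). *For every $0<\varepsilon\le1$, every instance of Section 3.1 and every $T$, AEA satisfies*

$$\mathrm{Reg}_T\le10^7\,V\varepsilon^{-5}\log K.$$

*Proof idea.* Averaging mode reproduces the cache distribution and price of a randomly chosen rule, with smaller error. Its gain controls the second moment of $\widehat E_{ab}$. Saving mode earns a second gain, which controls the second moment of $\widehat M_{ab}$. Together they cancel the quadratic penalty of exponential weights. Appendices A.1 and A.2 give the proof. □

The algorithm needs $V$ and $\varepsilon$. It does not need the horizon, future query probabilities or a bound on prices.

### 4.2 Why the fifth power is necessary

**Theorem 4.2** (Matching lower bound). *Let $\varepsilon\le1/8$, $K\ge2$ and $V>0$. There is $T_0=O(\varepsilon^{-10}\log K)$ such that, for every $T\ge T_0$ and every learner, some instance in $\mathbb R^2$ gives*

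$$\mathrm{Reg}_T\ge10^{-6}\,V\varepsilon^{-5}\log K.$$

*Proof idea.* The reference changes twice and then persists through a stretch of expensive rounds. One schedule queries the two changes with probabilities $(1,1/2)$, and another with $(\varepsilon,1)$. Prices make each second choice essentially optimal for the cache that the first choice usually leaves. Per large change, both schedules are within $O(\varepsilon)$ of the best possible expected loss. Their realized losses differ by order $\varepsilon^{-2}$. After $n$ large changes, regret is at least $c\varepsilon^{-2}\sqrt n-C\varepsilon n$, whose maximum has order $\varepsilon^{-5}$. Appendix A.3 gives the proof. □

### 4.3 The roles of the comparator and the cache map

The next result explains why a different algorithm is needed.

**Proposition 4.3** (The two regrets are incompatible). *Fix $\varepsilon\le1/8$. There are a two-rule instance with random references and a constant $c>0$ such that, along an arithmetic progression of horizons $T$, every learner has expected policy regret or expected on-history regret at least $cT$. In particular, SRAO has linear worst-case policy regret.*

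Some regularity of the cache maps is also needed.

**Proposition 4.4** (Discontinuous cache maps). *Fix $\varepsilon\le1/8$. If arbitrary maps $\psi_{t,a}:\mathcal C\to\mathcal C$ are allowed, the minimax policy regret with two rules is $\Omega(T^{1/3})$.*

## 5 Conclusion

The gain from combining rules can pay for learning even when each rule maintains its own cache, and the optimal excess has order $V\varepsilon^{-5}\log K$.

The comparison reruns each rule's queries and memory on a common reference sequence. It does not cover references that react to the estimates, as training gradients do, or rules whose query probabilities depend on their own cache. The constants are not optimized. The negative results use time-varying prices and probabilities, so libraries with constant rates may admit a smaller exponent.

## References

Anava, O., Hazan, E., and Mannor, S. Online learning for adversaries with memory: Price of past mistakes. *NeurIPS*, 2015.

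Anonymous. SRAO: Coordinating auxiliary guidance and feedback for efficient learning. Submission to ICLR 2027, 2026.

Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

Arora, R., Dinitz, M., Marinov, T. V., and Mohri, M. Policy regret in repeated games. *NeurIPS*, 2018.

Cesa-Bianchi, N., and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Derman, C., and Strauch, R. E. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

Even-Dar, E., Kakade, S. M., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

Horvitz, D. G., and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

Kakade, S., and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

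Kolobov, A., Bubeck, S., and Zimmert, J. Online learning for active cache synchronization. arXiv:2002.12014, 2020.

Merhav, N., Ordentlich, E., Seroussi, G., and Weinberger, M. J. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*, 2002.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

Sfyraki, M.-E., and Wang, J.-K. Revisiting active sequential prediction-powered mean estimation. arXiv:2604.18569, 2026.

van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. A regret-variance trade-off in online learning. *NeurIPS*, 2022.

Veach, E., and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

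Zrnic, T., and Candès, E. Active statistical inference. *ICML*, 2024.

**Guide to the appendix.** Appendix A.1 relates the gain from averaging to differences between separate runs. Appendix A.2 bounds the scores and proves Theorem 4.1. Appendix A.3 proves the three negative results.

## A Mathematical Analysis

### A.1 Estimation and cache geometry

**Lemma A.1** (Large prices). *If $\kappa_t>2V/\varepsilon^2$, replacing $p_{t,a}$ by $\varepsilon$ does not increase $L_{T,a}$.*

*Proof.* As a function of $p=p_{t,a}$ alone,

$$L_{T,a}=c_0+c_1w(p)+(c_2+\kappa_t)p,\qquad0\le c_1\le V,$$

where $c_2$ is the effect of a query at $t$ on expected later errors. Couple the later coins of the runs with and without this query. The runs agree after their next query, so $|c_2|\le(V/\varepsilon)\sum_{j\ge0}(1-\varepsilon)^j=V/\varepsilon^2$. Since $|w'|\le\varepsilon^{-2}$ on $[\varepsilon,1]$, the derivative in $p$ is positive. □

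It therefore suffices to compete with the modified rules, which satisfy

$$\kappa_t|p_{t,a}-p_{t,b}|\le2V/\varepsilon^2. \tag{5}$$

Extend the instance beyond $T$ with $G_t=G_T$, identity maps, $p_{t,a}=1$ and $\kappa_t=0$. These rounds cost nothing for the rules or for AEA.

**Lemma A.2** (One round). *Let rules have probabilities $p_a\in[\varepsilon,1]$, residuals with $\|d_a\|^2\le V$, errors $h_a=w(p_a)\|d_a\|^2$ and weights $\rho_a$. Let $\pi$ and $h_0$ be the probability and error of the average (2), and put $J=\sum_a\rho_ah_a-h_0$. Define*

$$k_{ab}^2=\frac{(p_a-p_b)^2}{\min\{p_a,p_b\}}\|d^-\|^2,$$

*where $d^-$ is the residual of the rule with smaller probability. Then $J\ge0$ and*

$$\sum_{a,b}\rho_a\rho_b(h_a-h_b)^2\le\frac{2V}{\varepsilon^2}J,\qquad\sum_{a,b}\rho_a\rho_bk_{ab}^2\le4\pi J.$$

*Proof.* If $\pi=1$, both sums and $J$ vanish. Otherwise put $q_a=1-p_a$ and $u_a=w(p_a)d_a$. Let $\bar d$ be the residual of (2), and put $\bar u=w(\pi)\bar d$. Then $\sum_a\rho_aq_ad_a=(1-\pi)\bar d$ and $\sum_a\rho_ap_au_a=\pi\bar u$. Expanding squares gives

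$$J=\sum_a\rho_aJ_a,\qquad J_a=q_a\|d_a-\bar d\|^2+p_a\|u_a-\bar u\|^2.$$

The first inequality comes from Theorem 4.1 of Anonymous (2026), whose argument we recall. Apply Cauchy–Schwarz to $h_a-h_0=\langle d_a-\bar d,u_a\rangle+\langle\bar d,u_a-\bar u\rangle$. Since $\|\bar d\|^2\le V$,

$$(h_a-h_0)^2\le VJ_a(q_a/p_a^2+1/p_a)=VJ_a/p_a^2.$$

Hence $\mathrm{Var}_\rho(h)\le VJ/\varepsilon^2$, and the first sum is twice this variance.

For the second inequality, suppose $p_a\le p_b$. Then

$$(p_b-p_a)d_a=p_a\big[p_b(u_a-u_b)-q_b(d_a-d_b)\big].$$

Convexity of the squared norm gives

$$k_{ab}^2\le p_ap_b\|u_a-u_b\|^2+p_aq_b\|d_a-d_b\|^2\le2p_bJ_a+2p_aJ_b.$$

The last step splits the differences at $\bar u$ and $\bar d$, and uses $p_aq_b\le p_bq_a$. The bound is symmetric in $a,b$, and its average is $4\pi J$. □

Condition on the history before an episode. We will repeatedly use

$$x_{t,a}\ge p_{t,a}/2\ge\alpha,\qquad\mu_{ab}\le\mu_b/\alpha,\qquad\mu_{ab}^2\le\mu_a\mu_b/\alpha. \tag{6}$$

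The last two bounds follow from $1-x_u^+\le1-x_u^-$ and $x_s^+\le x_s^-/\alpha$.

Rule $a$ has conditional error and expected episode loss

$$e_a(n)=\sum_{s<n}\mu_a(s,n)h_a(s,n),\qquad\ell_a=\sum_{n\ge1}\gamma^{n-1}[e_a(n)+\kappa_np_{n,a}].$$

Let $J(s,t)$ be the gain in Lemma A.2 for the weights in (2). Omitting states with $\mu(s,t)=0$, put

$$\Gamma=\sum_{0\le s<t}\gamma^{t-1}\mu(s,t)J(s,t).$$

**Lemma A.3** (Averaging mode). *In averaging mode, $\Pr((s,t)\in\mathcal P\mid\tau=n)=o(s,t,n)$, and the expected episode loss is $\langle r,\ell\rangle-\Gamma$.*

*Proof.* We show by induction that, given $\tau\ge t$, the last query time has law $\mu(\cdot,t)$. This holds at $t=1$. Given state $s$ and no audit at $t$, the query probability is $(\pi(s,t)-\alpha)/\gamma=\sum_a\rho_ax_{t,a}$. Thus mass $\sum_ar_a\mu_a(s,t)x_{t,a}$ moves from $s$ to $t$. The mass remaining at $s$ is $\mu(s,t+1)$, and the total arriving at $t$ is $\sum_ar_ax_{t,a}=\mu(t,t+1)$.

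This completes the induction and identifies $o$. In state $s$, the loss at $t$ is $\sum_a\rho_a[h_a(s,t)+\kappa_tp_{t,a}]-J(s,t)$. Sum with weights $\gamma^{t-1}\mu(s,t)$. □

Write $S^-(t,n)=\prod_{t<u<n}(1-x_u^-)$. Let $d^-(s,t)$ be the residual of the rule in $\{a,b\}$ with smaller probability at $t$. Define

$$\bar\phi_{ab}(s,t,n)=\begin{cases}\dfrac{2\sqrt V}{\varepsilon}(x_t^+-x_t^-)\,\|d^-(s,t)\|\,S^-(t,n),&t<n,\\|h_a(s,n)-h_b(s,n)|,&t=n,\end{cases}$$

and $B_{ab}(n)=\sum_{0\le s<t\le n}\mu_{ab}(s,t)\bar\phi_{ab}(s,t,n)$.

**Lemma A.4** (Differences between separate runs). *We have $|\phi_{ab}|\le\bar\phi_{ab}$ and*

$$e_a(n)-e_b(n)=\sum_{0\le s<t\le n}\mu_{ab}(s,t)\phi_{ab}(s,t,n). \tag{7}$$

*For any fixed sequence of active rules $i_t\in\{a,b\}$ in (3), the expected error at round $n$, given $\tau\ge n$, is at most $e_a(n)+2B_{ab}(n)$.*

*Proof.* The error is $(2\sqrt V/\varepsilon)$-Lipschitz in the prediction on $\mathcal C$. Nonexpansiveness gives $\|P_a(s,n)-P_a(t,n)\|\le\|d_a(s,t)\|$. For $t<n$, only the rule with smaller probability at $t$ contributes to $\phi_{ab}$, and its survival product is at most $S^-(t,n)$. Hence $|\phi_{ab}|\le\bar\phi_{ab}$.

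Condition on $\tau\ge n$. Call an update *ideal* if the middle case of (3) stores $(G_t,G_t)$. Let process $t$ use ideal updates through round $t$ and the updates (3) afterwards, with all processes sharing their coins. Process $0$ is the actual one. Process $n-1$ has expected error $\sum_s\mu_{ab}(s,n)h_{i_n}(s,n)$ at round $n$.

Processes $t-1$ and $t$ differ only if the middle case occurs at $t$. This requires $i_t$ to have the smaller probability, and then has probability $x_t^+-x_t^-$. Independently, the last ideal refresh $s$ has law $\mu_{ab}(\cdot,t)$. The two processes then store $P_{i_t}(s,t)$ and $G_t$, respectively, in both memories.

Later updates are nonexpansive in the larger of the two memory distances, and a query erases the difference. No query occurs strictly between $t$ and $n$ with probability at most $S^-(t,n)$. Telescoping shows that the actual expected error differs from the ideal one by at most

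$$\sum_{s<t<n}\mu_{ab}(s,t)\bar\phi_{ab}(s,t,n). \tag{8}$$

If $i_t\equiv a$, the actual process plays exactly as rule $a$, and the difference survives with probability $S_a(t,n)$. The same telescoping then gives the identity $e_a(n)=\sum_{s<t\le n}\mu_{ab}(s,t)f_{ab}(s,t,n)$. Subtracting the identity for $b$ proves (7).

Finally, apply (8) to the given active sequence and to $i_t\equiv a$. Their ideal errors differ by at most $\sum_s\mu_{ab}(s,n)\bar\phi_{ab}(s,n,n)$. The three bounds sum to at most $2B_{ab}(n)$. □

### A.2 Learning from audited episodes

Write $\mathbb E_{\rm av}$ for expectation in averaging mode. Define $\widehat B_{ab}$ as $\widehat E_{ab}$ in (4), with $\bar\phi_{ab}$ in place of $\phi_{ab}$. Then $|\widehat E_{ab}|\le\widehat B_{ab}$. By (6), $o=0$ implies $\mu_{ab}=0$. Lemmas A.3 and A.4 therefore give

$$\mathbb E_{\rm av}[\widehat E_{ab}\mid\tau]=\frac{e_a(\tau)-e_b(\tau)}\alpha,\qquad\mathbb E_{\rm av}[\widehat B_{ab}\mid\tau]=\frac{B_{ab}(\tau)}\alpha. \tag{9}$$

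**Lemma A.5** (The gain controls counterfactual variance).

$$\sum_{a,b}r_ar_b\,\mathbb E_{\rm av}\widehat B_{ab}^2\le\Lambda\Gamma.$$

*Proof.* Split $\widehat B_{ab}=B'_{ab}+B''_{ab}$, where $B'_{ab}$ is the term for the final pair $(s,\tau)$. For nonnegative $F_{ab}$, (6) gives, at each $(s,t)$,

$$\sum_{a,b}r_ar_b\mu_{ab}^2F_{ab}\le\frac{\mu^2}\alpha\sum_{a,b}\rho_a\rho_bF_{ab}. \tag{10}$$

The final pair equals $(s,n)$ with probability $\alpha\gamma^{n-1}\mu(s,n)$. By (10) and Lemma A.2,

$$\sum_{a,b}r_ar_b\mathbb E_{\rm av}(B'_{ab})^2\le\frac{2V}{\alpha^2\varepsilon^2}\Gamma=\frac{8V}{\varepsilon^4}\Gamma.$$

For $t<n$, use $x_t^+-x_t^-\le2|p_{t,a}-p_{t,b}|$ and $\min\{p_{t,a},p_{t,b}\}\le2x_t^-$ to obtain

$$\bar\phi_{ab}(s,t,n)^2\le\frac{32V}{\varepsilon^2}\,k_{ab}(s,t)^2\,x_t^-S^-(t,n).$$

We have $\sum_{1\le t<n}x_t^-S^-(t,n)\le1$, and each $t$ ends at most one pair of $\mathcal P$. Write $o(s,t)$ for the common value of $o(s,t,n)$ over $n>t$. Cauchy–Schwarz gives

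$$(B''_{ab})^2\le\frac{32V}{\alpha^2\varepsilon^2}\sum_{(s,t)\in\mathcal P,\ t<\tau}\frac{\mu_{ab}(s,t)^2k_{ab}(s,t)^2}{o(s,t)^2}.$$

A pair occurs in this sum with probability $\gamma^to(s,t)$, and $o(s,t)\ge\mu(s,t)\pi(s,t)/2$ by (6). Applying (10) and Lemma A.2 yields

$$\sum_{a,b}r_ar_b\mathbb E_{\rm av}(B''_{ab})^2\le\frac{32V}{\alpha^3\varepsilon^2}\sum_{s<t}\gamma^t\frac{4\mu^2\pi J}{\mu\pi/2}\le\frac{2048V}{\varepsilon^5}\Gamma.$$

Minkowski's inequality finishes the proof, since $(\sqrt8+\sqrt{2048})^2=2312\le2400$. □

The probability that saving mode has passed its threshold by round $t$ is $\beta_{ab}(t)=\min\{1,D_{ab}(t)/(16\Lambda)\}$. Put

$$Q=\sum_{a,b}r_ar_b\,\mathbb E\beta_{ab}(\tau)^2.$$

**Lemma A.6** (Episode gain). *AEA's expected episode loss is at most $\langle r,\ell\rangle-\Gamma/4-\Lambda Q$.*

*Proof.* Compare saving mode with following rule $a\sim r$ throughout. Given $a,b$, the expected price saved at round $t$ is $\beta_{ab}(t)\kappa_t(p_{t,a}-p_{t,b})_+$. By symmetry, the total saving is

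$$\frac12\sum_{a,b}r_ar_b\,\mathbb E\sum_{t\le\tau}\beta_{ab}(t)[D_{ab}(t)-D_{ab}(t-1)]\ge4\Lambda Q,$$

because each inner summand is at least $8\Lambda[\beta_{ab}(t)^2-\beta_{ab}(t-1)^2]$.

Before the threshold is passed, there is no additional error. Lemma A.4 bounds the total additional error by

$$2\sum_{a,b}r_ar_b\sum_n\gamma^{n-1}\beta_{ab}(n)B_{ab}(n)=2\sum_{a,b}r_ar_b\mathbb E_{\rm av}[\beta_{ab}(\tau)\widehat B_{ab}]\le2\sqrt{Q\Lambda\Gamma}.$$

Here we used (9), Cauchy–Schwarz and Lemma A.5. The last expression is at most $\Gamma/2+2\Lambda Q$. Saving mode thus costs at most $\langle r,\ell\rangle+\Gamma/2-2\Lambda Q$. Average this with Lemma A.3. □

**Lemma A.7** (Scores). *The scores satisfy $\langle r,\widehat\ell\rangle=0$, $|\eta\widehat\ell_a|\le1$, $\mathbb E\widehat\ell_a=\ell_a-\langle r,\ell\rangle$ and*

$$\eta\,\mathbb E\sum_ar_a\widehat\ell_a^{\,2}\le\Gamma/4+\Lambda Q.$$

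*Proof.* Both estimates in (4) are antisymmetric in $a,b$, which gives the first claim. The formula for the mean follows from (9) and

$$\mathbb E\big[(1+\gamma)\gamma^{\tau-t}\mathbf 1\{\tau\ge t\}\big]=\gamma^{t-1}\frac{(1+\gamma)\alpha}{1-\gamma^2}=\gamma^{t-1}.$$

By (5),

$$|\widehat M_{ab}|\le2\min\{D_{ab}(\tau),4V/\varepsilon^3\}\le32\Lambda\beta_{ab}(\tau). \tag{11}$$

Averaging mode has probability $1/2$. Jensen's inequality and Lemma A.5 therefore give

$$\mathbb E\sum_ar_a\widehat\ell_a^{\,2}\le4\sum_{a,b}r_ar_b\mathbb E_{\rm av}[\widehat E_{ab}^2+\widehat M_{ab}^2]\le4\Lambda\Gamma+4096\Lambda^2Q.$$

Multiplying by $\eta$ proves the second-moment claim.

For the range, (6) gives $\sum_br_b\mu_{ab}/o\le\alpha^{-2}$. Also $|\phi_{ab}(s,t,n)|\le(V/\varepsilon)\gamma^{n-t-1}$ for $t<n$, and $|\phi_{ab}(s,n,n)|\le V/\varepsilon$. Hence

$$\Big|\sum_br_b\widehat E_{ab}\Big|\le\frac V{\varepsilon\alpha^3}\Big(1+\frac1\alpha\Big)\le\frac{32V}{\varepsilon^5}.$$

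With (11), this gives $|\widehat\ell_a|\le80V/\varepsilon^5\le1/\eta$. □

*Proof of Theorem 4.1.* Index the first $T$ episodes by $j$. They cover all rounds with nonzero loss. We use the standard exponential-weights argument (Cesa-Bianchi & Lugosi, 2006). Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, Lemma A.7 gives, for every $a$,

$$-\log K-\eta\sum_j\widehat\ell_{j,a}\le\sum_j\log\sum_br_{j,b}e^{-\eta\widehat\ell_{j,b}}\le\eta^2\sum_{j,b}r_{j,b}\widehat\ell_{j,b}^{\,2}.$$

Taking expectations and using Lemma A.7 again,

$$\mathbb E\sum_j[\langle r_j,\ell_j\rangle-\ell_{j,a}]\le\frac{\log K}\eta+\mathbb E\sum_j[\Gamma_j/4+\Lambda Q_j].$$

Lemma A.6 cancels the last sum. AEA's expected loss is thus at most $\mathbb E\sum_j\ell_{j,a}+\eta^{-1}\log K$.

Drive the separate run of rule $a$ by the same variables $U_t$. This leaves its law unchanged, and it starts every episode with that episode's initial memory. Therefore $\mathbb E\sum_j\ell_{j,a}=L_{T,a}$. Lemma A.1 and $4096\cdot2400<10^7$ complete the proof. □

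### A.3 Lower bounds

Fix $\varepsilon\le1/8$ and $\mathcal C=[-2,2]\times[-1,1]$, so $V=20$. Scaling vectors by $\sqrt{V/20}$ and prices by $V/20$ gives general $V$. The references below are random and independent of the learner's coins. A lower bound on expected policy regret therefore also holds for some fixed sequence.

Each instance consists of independent blocks. In the first round of a block, all rules use the zero map. Unless stated otherwise, they use $(z_1,z_2)\mapsto(z_1,0)$ in the other rounds.

Every block ends with a *tail* of $m=\lceil2/\varepsilon\rceil\le3/\varepsilon$ rounds. In a tail with value $y$, the references are $(y,\xi_t)$ for independent fair signs $\xi_t$. The price is $\varepsilon^{-2}$, and all rules query with probability $\varepsilon$. Put

$$c_0=\frac2\varepsilon-1,\qquad H_j=w(\varepsilon)\sum_{i=0}^{j-1}(1-\varepsilon)^i,\qquad H=H_m.$$

Then $32\le1/(2\varepsilon^2)\le H\le\varepsilon^{-2}$. A rule whose first prediction in the tail misses $y$ by $e$ has expected tail loss $mc_0+He^2$.

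**Lemma A.8** (Tail loss). *Suppose $y$ has conditional variance $\sigma^2\le1$ given the learner's information. Its expected loss over the next $j$ tail rounds is at least $jc_0+H_j\sigma^2-2j\sigma^4/\varepsilon$.*

*Proof.* Use induction on $j$, starting from $j=0$. Every prediction has mean squared residual at least $1+\sigma^2$. A query reveals $y$, and otherwise its conditional law is unchanged. It suffices to show that

$$f(p)=(1+\sigma^2)w(p)+p/\varepsilon^2+(1-p)H_{j-1}\sigma^2$$

is at least $f(\varepsilon)-2\sigma^4/\varepsilon$, because $f(\varepsilon)=c_0+H_j\sigma^2$.

Up to an additive constant, $f(p)=A/p+Bp/\varepsilon^2$, where $A=1+\sigma^2$ and $B=1-\varepsilon^2H_{j-1}\sigma^2\in[1-\sigma^2,1]$. By the arithmetic–geometric mean inequality,

$$f(\varepsilon)-f(p)\le\frac{(\sqrt A-\sqrt B)^2}\varepsilon\le\frac{2-2\sqrt{1-\sigma^4}}\varepsilon\le\frac{2\sigma^4}\varepsilon.\qquad\square$$

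We also need a fluctuation bound. Let $R=\mathrm{Bin}(N,v)-Nv$, with $v\le1/4$ and $Nv\ge2$. Its variance $s^2=Nv(1-v)$ is at least one, so $\mathbb ER^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|R|\ge s^3/(\mathbb ER^4)^{1/2}\ge s/2$. Since $R$ is centered, its negative part satisfies

$$\mathbb ER_-\ge s/4\ge\sqrt{Nv}/5. \tag{12}$$

*Proof of Theorem 4.2.* Put $v=\varepsilon^3/16$ and $\delta^2=3v/(H+1)$. In each block, let $X=\pm\delta$ with equal probabilities. Independently, let $Y$ equal each of $\pm1$ with probability $v/2$, and zero otherwise. The block and its two schedules are:

| Rounds | Reference | Price | Early schedule | Late schedule |
|---|---|---|---|---|
| First | $(X,0)$ | $v$ | $1$ | $\varepsilon$ |
| Second | $(X+Y,0)$ | $v(H+4)$ | $1/2$ | $1$ |
| Tail | $(X+Y,\xi_t)$ | $\varepsilon^{-2}$ | $\varepsilon$ | $\varepsilon$ |

Consider any learner. Before the second round, the conditional variance of $X+Y$ is $\sigma^2=v$ if it queried the first reference, and $\sigma^2=v+\delta^2$ otherwise. In both cases $2m\sigma^4/\varepsilon\le v\varepsilon$. By Lemma A.8, using probability $p$ in the second round makes the remaining loss at least $mc_0-v\varepsilon+F(p)$, where

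$$F(p)=\sigma^2[w(p)+(1-p)H]+v(H+4)p.$$

This function is convex, with $F'(p)=v(H+4)-\sigma^2(H+p^{-2})$. For $\sigma^2=v$, its minimum is $F(1/2)=v(H+3)$. For $\sigma^2=v+\delta^2=v(H+4)/(H+1)$, its minimum is $F(1)=v(H+4)$.

The difference between these minima equals the first price. Every learner therefore has expected block loss at least

$$c_*-v\varepsilon,\qquad c_*=mc_0+v(H+4).$$

Given the references, the early schedule has loss $c_*+(1+H/2)(Y^2-v)$. The late schedule has loss $c_*+\delta^2w(\varepsilon)+v\varepsilon\le c_*+7v\varepsilon$.

Over $N$ blocks, the sum $R$ of the variables $Y^2-v$ is a centered binomial. The better schedule has loss at most $Nc_*+7Nv\varepsilon-(H/2)R_-$. Take $N=\lfloor(320\varepsilon^3)^{-2}/v\rfloor$. Then $Nv\ge2$ and $0.99\le320\varepsilon^3\sqrt{Nv}\le1$. By (12), the expected regret is at least

$$\frac{\sqrt{Nv}}{20\varepsilon^2}-8Nv\varepsilon\ge\frac{\sqrt{Nv}}{40\varepsilon^2}\ge\frac1{13000\,\varepsilon^5}.$$

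Concatenate $\lfloor\log_2K\rfloor$ such phases. Include one rule for each choice of early or late schedule in every phase, and duplicate rules to reach $K$. The best rule uses the better schedule in each phase, so the bounds add. After rescaling, the regret is at least

$$\frac{V\lfloor\log_2K\rfloor}{260000\,\varepsilon^5}\ge10^{-6}\,\frac{V\log K}{\varepsilon^5}.$$

The construction takes $T_0=\lfloor\log_2K\rfloor N(m+2)=O(\varepsilon^{-10}\log K)$ rounds. For larger $T$, append rounds with zero price in which all rules query. □

*Proof of Proposition 4.3.* Keep $v=\varepsilon^3/16$. A block starts with reference $(X,0)$ at price $4v$, where $X=\pm\sqrt v$ with equal probabilities. Rules 1 and 2 query it with probabilities $1$ and $1/2$. A tail with value $X$ follows. Over $N$ blocks, let $\bar p$ be the learner's average expected query probability in the first rounds.

Run separately, rule 1 costs $4v+mc_0$ per block. By Lemma A.8, a learner using first probability $p$ has excess at least

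$$v[w(p)+4p+(1-p)H-4-\varepsilon]\ge v[(1-p)(H-3)-\varepsilon].$$

If $\bar p\le3/4$, its expected policy regret is therefore at least $Nv$.

Now evaluate rule 2 on the learner's history. In the first round, the learner's expected excess is at least $v[w(p)+4p-3]\ge v(2p-1)^2$. In each tail round, the rule predicts the conditional mean. Lemma A.8 with $j=1$ bounds the learner's excess in that round below by $-2v^2/\varepsilon$. The tail thus contributes at least $-v\varepsilon\ge-v/8$.

If $\bar p>3/4$, Jensen's inequality gives on-history regret at least $N(v/4-v/8)=Nv/8$. Since $T=N(m+1)$, the first claim follows.

Theorem A.5 of Anonymous (2026) applies to predictable rules, possibly random references and squared residuals at most $V$. It bounds SRAO's expected on-history excess over each fixed rule by

$$\frac{V\log K}{\varepsilon^3}+\Big(2+\frac{4\log K}3\Big)\frac{V(1-\varepsilon)}{\varepsilon^2}.$$

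For large $N$, SRAO must therefore have $\bar p\le3/4$, and its expected policy regret is at least $Nv$. □

*Proof of Proposition 4.4.* Use $N$ blocks, put $v=N^{-1/3}/64$, and take $N$ large enough that $Nv\ge2$. Let $Y$ equal each of $\pm1$ with probability $v/2$, and zero otherwise. A block starts with reference $(vY,0)$ at price $vH$, which the two rules query with probabilities $1$ and $1/2$. A tail with value $Y$ follows. In the first tail round, both rules use the map $(z_1,z_2)\mapsto(\operatorname{sign}z_1,0)$, with $\operatorname{sign}0=0$.

The first rule costs $vH+mc_0$ per block. The second costs at most $vH+mc_0+(H/2)(Y^2-v)+v^2$. By Lemma A.8, every learner has expected block loss at least $vH+mc_0-6v^2/\varepsilon^2$. By (12), its expected policy regret is at least

$$\frac{\sqrt{Nv}}{20\varepsilon^2}-\frac{7Nv^2}{\varepsilon^2}=\Big(\frac1{160}-\frac7{4096}\Big)\frac{N^{1/3}}{\varepsilon^2}\ge\frac{N^{1/3}}{250\,\varepsilon^2}.$$

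Take $N=\lfloor T/(m+1)\rfloor$ and fill the remaining rounds with free queries as before. □
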